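# Dictionary learning at infinite width as subgaussian projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wider sparse autoencoders reconstruct better, but the known infinite-width limit of sparse coding is degenerate: it gives every input direction its own atom. The variational model BeFOND was recently found to keep improving with width, which raises the question of what it converges to. Here, we determine this limit in the regime where each latent has vanishing prior probability. The reconstruction residual converges to the $L^2$ projection of the data onto the subgaussian random vectors, and atoms survive only where the subgaussian inequality is tight. For data with full support, the limiting dictionary is unique and never merges independent orthogonal features. For rare features, we compute it explicitly and obtain two sharp thresholds. An ancestor in a feature hierarchy escapes absorption exactly when it is a corner of a concave envelope. Two equally frequent features merge when they co-occur more often than Gaussian projections on their directions would, and stay separate when they co-occur less often. Finally, we show that BeFOND's natural-gradient learning reaches the limit from random initialization.

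## 1 Introduction

Sparse autoencoders (SAEs) describe data through a learned dictionary of features, following the sparse coding model of Olshausen and Field (1996). The features they find depend on the width of the dictionary. As width grows, latents appear for combinations of unrelated features (Till, 2024; Leask et al., 2025), and latents for general concepts fall silent on their own special cases (Chanin et al., 2024).

For the usual $\ell_1$ objective, the end point of this process is known. An infinitely wide dictionary encodes each input with a single atom pointing at that input (Bach et al., 2008; Dorrell, 2026). Any decomposition into parts is therefore a result of limited capacity.

Vafaii et al. (2026) introduced BeFOND, an encoder-free SAE that minimizes a variational free energy and learns the prior probability of every latent along with its atom. They report that its features improve up to 524k latents, after the baselines have largely stopped improving. This suggests a question that, to our knowledge, has not been asked: *what does BeFOND learn when its width is unlimited?*

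Here, we answer this question for sparse priors. A new latent can lower the free energy precisely when some exponential moment of the residual exceeds its Gaussian value. A wide model therefore subtracts from the data as little as is needed to leave a subgaussian residual. Subgaussianity is preserved under independent products, so this limit keeps the parts that the $\ell_1$ limit loses.

Our contributions, in the order they appear:

**(1)** We identify the infinite-width free energy and residual for every data distribution with a finite second moment, with a stability bound valid at every width (Section 3).

**(2)** We prove that the limiting dictionary is unique and separates independent orthogonal features exactly (Section 4.1).

**(3)** We compute the dictionary for any finite, nondegenerate configuration of rare inputs, and derive sharp thresholds for absorption and merging (Section 4.2).

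**(4)** We show that BeFOND's learning dynamics attain the limit (Section 4.3).

## 2 Background and Related Work

**Notation.** The input $x\in\mathbb R^d$ is a random vector with $\mathbb E|x|^2<\infty$. The dictionary $\Phi$ has atoms $\phi_1,\dots,\phi_K$. We write $|\rho|$ for the total mass of a measure $\rho$, and $\mathrm{kl}$ for the Bernoulli KL divergence.

**BeFOND.** With unit observation covariance, priors $\pi_i$ and KL weight $\beta>0$, converged fixed-prior inference has free energy

$$F^{\rm B}(x)=\min_{r\in[0,1]^K}\ \tfrac12|x-\Phi r|^2+\tfrac12\sum_i|\phi_i|^2r_i(1-r_i)+\beta\sum_i\mathrm{kl}(r_i\|\pi_i).\tag{1}$$

The minimizer $r$ is the *code*, and $y=x-\Phi r$ is the *residual*. An optional decoder bias $b$ replaces $x$ by $x-b$.

**Wide sparse coding.** Bach et al. (2008) showed that unlimited width makes norm-penalized dictionary learning convex, and that the $\ell_1$ solution is trivial. Dorrell (2026) develops the consequences for SAEs. He also shows that a latent which fires only together with a nonparallel parent cannot occur at a local optimum of the $\ell_1$ objective. Zhang et al. (2026) study a phase boundary at which absorption becomes cost-optimal. We are not aware of an earlier description of the wide limit of (1).

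**Optimization over measures.** Treating a wide model as a measure, and certifying optimality through the first variation, is classical for mixtures (Lindsay, 1983) and neural networks (Bengio et al., 2005). We use this approach. Gozlan and Juillet (2020) study a related projection, onto the laws dominated by a given law in convex order.

Flows that move particles and adapt their weights reach a global minimum provided they converge (Chizat and Bach, 2018; Chizat, 2022; Yan et al., 2023). For Gaussian mixtures, Wang et al. (2026) establish convergence by a finite-length argument. Section 4.3 applies these two ideas to BeFOND, and we claim no novelty for that strategy.

## 3 Infinite width turns dictionary learning into subgaussian projection

**Sparse priors.** Let the width grow while each prior $\pi_i$ tends to zero and their sum stays bounded. Proposition 2 below shows that (1) then approaches

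$$F(x)=\min_{r\ge0}\ \tfrac12|x-\Phi r|^2+\tfrac12\sum_i|\phi_i|^2r_i+\beta\sum_i\Big(r_i\log\frac{r_i}{\pi_i}-r_i+\pi_i\Big).\tag{2}$$

This is also the exact free energy of the linear Poisson VAE (Vafaii et al., 2024) under optimal inference.

**Dictionaries as measures.** Set $\rho=\sum_i\pi_i\delta_{\phi_i}$, and define

$$k(\phi,y)=\exp\Big(\frac{\phi\cdot y-|\phi|^2/2}{\beta}\Big),\qquad G_\rho(y)=\tfrac12|y|^2+\beta\int\big(k(\phi,y)-1\big)\,d\rho(\phi).$$

The minimizer of (2) is $r_i=\pi_ik(\phi_i,y)$. Substitution gives

$$F_\rho(x)=\max_y\,\{x\cdot y-G_\rho(y)\},\qquad x=y_\rho+\int\phi\,k(\phi,y_\rho)\,d\rho,\tag{3}$$

where the maximizer $y_\rho=y_\rho(x)$ is the residual. We take (3) as the definition for every finite measure $\rho$, and write $\mathcal F(\rho)=\mathbb EF_\rho(x)$. This functional is convex in $\rho$.

**Subgaussian residuals.** Let $\mathcal S_\beta$ be the set of random vectors $y$, on the same probability space as $x$, such that

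$$\mathbb Ee^{\theta\cdot y}\le e^{\beta|\theta|^2/2}\quad\text{for all }\theta\in\mathbb R^d.$$

Equivalently, $H_y(\phi):=\mathbb E\,k(\phi,y)\le1$ for all $\phi$. This set is convex and closed in $L^2$, and its members are centered.

> **Theorem 1 (Subgaussian projection).** Let $y^*$ be the $L^2$ projection of $x$ onto $\mathcal S_\beta$, and let $H^*=H_{y^*}$. The infimum of $\mathcal F$ over all widths, atoms and priors is
> $$\Psi=\tfrac12\mathbb E|x|^2-\tfrac12\mathbb E|x-y^*|^2 .$$
> Every finite measure $\rho$ satisfies
> $$\mathcal F(\rho)-\Psi\ \ge\ \tfrac12\mathbb E|y_\rho-y^*|^2+\beta\int(1-H^*)\,d\rho.\tag{4}$$
> Both statements also hold with a decoder bias.

The proof is in Appendix A.2. Both terms on the right of (4) are nonnegative. Thus all nearly optimal dictionaries have nearly the same residual, and their atoms concentrate where the subgaussian inequality is tight. The reconstruction error has the exact limit $\mathbb E|y^*|^2$.

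The next result connects this value to Bernoulli latents. Its second part needs no sparsity assumption. It covers the range of atom norms in which Vafaii et al. (2026) show that inference is convex.

**Proposition 2 (Bernoulli latents).**

(a) *If $\sum_i\pi_i\le m$ and $\max_i\pi_i\to0$, then $\mathbb EF^{\rm B}-\mathcal F(\rho)\to0$, uniformly over the atoms.*

(b) *If all atoms have norm at most $c<2\sqrt\beta$, then $\mathbb EF^{\rm B}\ge\sqrt{1-c^2/(4\beta)}\;\Psi$ for every width and all priors.*

## 4 Theoretical analyses of the limiting dictionary

### 4.1 Composition: independent orthogonal features are never merged

Theorem 1 determines the residual. We now show that it determines the atoms too. Call $(\rho_n)$ a *minimizing sequence* if $\mathcal F(\rho_n)\to\Psi$. Atoms that shrink to zero may accumulate unbounded prior mass and act together as a bias and a dense linear map. We therefore describe the dictionary away from the origin.

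**Theorem 3 (Uniqueness and separation).** *Suppose the law of $x$ has full support.*

(a) *There is a unique measure $\rho^*$ on $\mathbb R^d\setminus\{0\}$ to which every minimizing sequence converges, when tested against $C_c(\mathbb R^d\setminus\{0\})$.*

(b) *Suppose $\mathbb R^d=V_1\oplus\dots\oplus V_L$ is an orthogonal decomposition and the components of $x$ in these subspaces are independent. Then $\rho^*=\rho_1^*+\dots+\rho_L^*$, where $\rho_l^*$ is the limiting dictionary of the $l$th component and is carried by $V_l$.*

(c) *Suppose $d=1$ and $\sigma^2=\operatorname{Var}x\ge\beta$. Then $\rho^*=0$ if and only if $\mathbb Ee^{t(x-\mathbb Ex)}\le e^{\sigma^2t^2/2}$ for all $t$.*

The proof recovers the Laplace transform of the dictionary from the residual map (Appendix B.1).

**Binary features.** Let $\beta\le1$ and $x=\sum_iz_ia_i+\epsilon$. Here the $a_i$ are nonzero and orthogonal, and the variables $z_i\sim\operatorname{Bernoulli}(p_i)$, $0<p_i<1$, and $\epsilon\sim\mathcal N(0,I)$ are independent. By (b) and (c), every limiting atom is parallel to a single true feature.

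The inequality in (c) forces the third central moment to vanish. Hence every feature with $p_i\ne1/2$ receives atoms, however rare or weak it is. A feature with $p_i=1/2$ receives none, because $\cosh t\le e^{t^2/2}$.

**Overcomplete dictionaries.** The limit has no general preference for orthogonal atoms. Take any finite dictionary $\rho$ with nonzero atoms, and let $x=\nabla G_\rho(g)$ with $g\sim\mathcal N(0,\beta I)$. Then $y_\rho=g$ and $H_g\equiv1$. By (3), $\mathcal F(\rho)=\mathbb E[x\cdot g-\frac12|g|^2]\le\Psi$. Thus $\rho^*=\rho$, regardless of the number of atoms or their overlaps.

### 4.2 Rare features: sharp thresholds for absorption and merging

We next allow arbitrary overlaps and dependence. Fix distinct inputs $x_0=0,x_1,\dots,x_n$, with probabilities $p_j$ that satisfy

$$2\beta\log(1/p_j)\to\ell_j\in(0,\infty)\quad(j\ge1)\qquad\text{as }\beta\to0 .$$

We call $\ell_j$ the *surprise* of $x_j$, and set $\ell_0=0$. After rescaling to $\beta=1$, amplitudes are of order $\sqrt{\log(1/p_j)}$, the scale at which a rare feature becomes detectable in unit noise.

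Process the nonzero inputs in order of increasing surprise:

1. Let $C_j=\{v:\ v\cdot v_i\le\ell_i\text{ for every new }i\text{ with }\ell_i<\ell_j\}$.
2. Let $u_j$ be the Euclidean projection of $x_j$ onto $C_j$. Call $j$ *new* if $|u_j|^2>\ell_j$.
3. Let $v_j$ be the projection of $x_j$ onto $C_j\cap\{|v|^2\le\ell_j\}$.

Write $\mathcal A=\{v_j:j\text{ new}\}$.

**Theorem 4 (The rare-feature dictionary).** *Assume $|u_j|^2\ne\ell_j$ for every $j\ge1$, and allow a decoder bias. For small $\beta$, the value $\Psi$ is attained. Choose any minimizers and discard their zero atoms. As $\beta\to0$, the residual $y_j$ on input $x_j$ converges to $v_j$, and the code $r_j=k(\cdot,y_j)\rho$ has bounded mass and support. Every limit point $\bar r_j$ is carried by $\{a\in\mathcal A:a\cdot v_j=|a|^2\}$ and satisfies*

$$\int\phi\,d\bar r_j=x_j-v_j .$$

*If $j$ is new, then $\bar r_j$ gives positive mass to $v_j$.*

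Thus the limiting atoms are exactly the points of $\mathcal A$. An input receives a new atom when the atoms of more common inputs leave a residual too large for its probability. Appendices B.2 and B.3 prove the theorem and the following two consequences.

**Corollary 5 (Absorption in a hierarchy).** *Index the inputs by a tree with root $0$. Let $x_j=x_{\mathrm{pa}(j)}+a_j$, where the $a_j$ are orthogonal and $0<\ell_j-\ell_{\mathrm{pa}(j)}<|a_j|^2$. Then every non-root node is new.*

*Plot the points $(\ell_i,|x_i|^2)$ along the path from $0$ to $j$. The atom of a non-root ancestor $i$ has positive limiting activity on $x_j$ if and only if its point is a corner of their least concave majorant.*

In particular, no ancestor is ever absorbed if and only if the energy per unit of added surprise, $|a_j|^2/(\ell_j-\ell_{\mathrm{pa}(j)})$, strictly decreases down every path. For one parent and one child, the parent survives exactly when

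$$\frac{|a_{\rm child}|^2}{|a_{\rm parent}|^2}<\lim\frac{\log P(\text{child}\mid\text{parent})}{\log P(\text{parent})}.$$

The two atoms then have cosine $\sqrt{\ell_{\rm parent}/\ell_{\rm child}}$, which depends only on the frequencies. Nested latents can therefore be globally optimal for the free energy, although they cannot be locally optimal for $\ell_1$. The same concave envelope governs the generalized random energy model (Derrida, 1985; Bovier and Kurkova, 2004).

**Corollary 6 (Merging under superposition).** *Let $a_1,a_2$ be unit vectors with cosine $\gamma\in(-1,1)$. Let the inputs $Aa_1$, $Aa_2$ and $A(a_1+a_2)$ have surprises $\ell$, $\ell$ and $\ell'>\ell$, where $A\min(1,1+\gamma)>\sqrt\ell$. The two single features receive the atoms $\sqrt\ell\,a_1$ and $\sqrt\ell\,a_2$.*

- *If $\ell'>2\ell/(1+\gamma)$, these two atoms encode the joint input, and no other atom appears.*
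- *If $\ell'<2\ell/(1+\gamma)$, the joint input is encoded entirely by a third atom along $a_1+a_2$.*

The threshold $2\ell/(1+\gamma)$ is the surprise of the event that $g\sim\mathcal N(0,\beta I)$ exceeds $\sqrt\ell$ along both directions. Independent features have $\ell'=2\ell$. They stay separate under positive overlap and merge under negative overlap, so the orthogonal case of Theorem 3 lies exactly on the boundary.

### 4.3 Learning: natural gradient flow reaches the limit

BeFOND updates its atoms and priors by natural gradients, and caps the mean prior. We hold the total prior mass at $m$ by continuous rescaling:

$$\dot\Phi=\eta_\Phi\big(\mathbb E[xr^\top]-\Phi\mathbf E\big)\mathbf E_p^{-1},\qquad \dot\pi=\eta_0\beta\Big(\mathbb Er-\frac{\sum_j\mathbb Er_j}{m}\,\pi\Big).\tag{5}$$

Here $r$ minimizes (1), $\mathbf E=\mathbb E[\operatorname{diag}(r_i(1-r_i))+rr^\top]$, and $\mathbf E_p=\operatorname{diag}(\pi_i(1-\pi_i))+\pi\pi^\top$.

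**Theorem 7 (Training attains the projection).** *Let $x$ be uniform on a finite training set, and let $\eta_\Phi,\eta_0>0$. Start (5) from $\pi_i=m/K$ and i.i.d. atoms drawn from a law with full support. Almost surely, $\sum_i\pi_i(t)\delta_{\phi_i(t)}$ converges weakly as $K\to\infty$ to a deterministic $\rho_t$, for every $t$. As $t\to\infty$, $\rho_t$ converges to a global minimizer of $\mathcal F$ among measures of mass $m$. BeFOND's residual $y$ satisfies*

$$\lim_{m\to\infty}\ \lim_{t\to\infty}\ \lim_{K\to\infty}\ y\;=\;y^* .$$

Fisher preconditioning cancels the factor $\pi_i$ in each atom's gradient, which is why the atoms keep moving as $K\to\infty$ (Appendix C).

The result also transfers from samples to populations. For every $\rho$, the quantity $\sqrt{2\mathcal F(\rho)}$ is 1-Lipschitz in the data law under the Wasserstein distance $W_2$ (Appendix A.1). Dictionaries whose excess free energy on growing i.i.d. samples tends to zero therefore form a minimizing sequence for the population, almost surely. Theorem 3 applies to them when the population has full support.

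## 5 Conclusion and Discussion

With sparse priors, BeFOND has a nondegenerate infinite-width limit. The data determine its residual and, under full support, its dictionary. For rare features, explicit thresholds say when the objective itself demands absorption or merging. In those cases, further width and better optimization cannot remove them.

**Limitations.** We study converged fixed-prior inference with fixed observation covariance. The rolling prior and thresholded readout used in BeFOND's experiments are not covered. In our limit, a feature is a cluster of near-duplicate latents whose small activities add up. For priors that do not vanish, we prove only Proposition 2(b). Theorem 4 concerns finitely many noiseless inputs. Theorem 7 gives no bound on the required width, which may be exponential in $d$. We report no experiments.

> **The wide limit.** A sparse variational dictionary removes from the data the least that is needed to make the residual subgaussian.

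## Appendix A: Free energy and duality

Dividing $x$, $y$ and $\phi$ by $\sqrt\beta$ reduces to $\beta=1$. We assume this except in Appendices B.2 and B.3. Write $J(y)=\mathbb E[x\cdot y-\frac12|y|^2]$, so that $\Psi=J(y^*)=\max_{\mathcal S_\beta}J$.

### A.1 Basic bounds

For $y$ in a bounded set, $k$ and all its derivatives are bounded and vanish as $|\phi|\to\infty$. The function $G_\rho$ is smooth, with $\nabla^2G_\rho=I+\int\phi\phi^\top k\,d\rho\succeq I$. Hence $y_\rho=\nabla F_\rho=(\nabla G_\rho)^{-1}$ is 1-Lipschitz.

With $k$ evaluated at $y_\rho$, equation (3) gives

$$F_\rho(x)=\tfrac12|y_\rho|^2+\int\big(\tfrac12|\phi|^2k+k\log k-k+1\big)\,d\rho .$$

Since $k\log k-k+1\ge0$ and $G_\rho(y)\ge\frac12|y|^2-|\rho|$,

$$\tfrac12|y_\rho|^2+\tfrac12\int|\phi|^2k\,d\rho\ \le\ F_\rho(x)\ \le\ \tfrac12|x|^2+|\rho|.\tag{6}$$

For general $\beta$, the last term is $\beta|\rho|$. In particular $|\nabla F_\rho|^2\le2F_\rho$, so $\sqrt{2F_\rho}$ is 1-Lipschitz. Minkowski's inequality then gives the $W_2$ bound used in Section 4.3.

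### A.2 Subgaussian projection

*Proof of Theorem 1.* **Lower bound.** The objective in (3) is 1-strongly concave, so

$$F_\rho(x)\ge x\cdot y^*-G_\rho(y^*)+\tfrac12|y_\rho-y^*|^2 .$$

Taking expectations proves (4). A bias adds the term $-b\cdot\mathbb Ey^*=0$.

**Upper bound.** The measures of mass at most $m$ form a vaguely compact set. On it, $\int k(\phi,y)\,d\rho$ is continuous and $|\rho|$ is lower semicontinuous. By (3) and Fatou's lemma, $\mathcal F$ is lower semicontinuous, so it has a minimizer $\rho_m$. Let $y_m$ be its residual.

Fix $\phi$, and consider $(1-t)\rho_m+tm\delta_\phi$. The free energy of each input is convex in $t\in[0,1]$, with right derivative at zero equal to

$$\int\big(k(\cdot,y_m)-1\big)\,d\rho_m-m\big(k(\phi,y_m)-1\big).$$

The difference quotients decrease to this derivative and have an integrable upper bound. By monotone convergence, its expectation is nonnegative. Using (3), we obtain

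$$m\big(H_{y_m}(\phi)-1\big)\le J(y_m)-\mathcal F(\rho_m)\le\tfrac12\mathbb E|x|^2 .\tag{7}$$

Taking $\phi=0$ shows that $\mathcal F(\rho_m)\le J(y_m)$.

By (6), $\mathbb E|y_m|^2\le2\mathcal F(0)=\mathbb E|x|^2$. A subsequence therefore converges weakly to some $y$ as $m\to\infty$. Each map $y\mapsto H_y(\phi)$ is convex and lower semicontinuous, so (7) gives $y\in\mathcal S_1$. Since $J$ is weakly upper semicontinuous, $\inf\mathcal F\le J(y)\le\Psi$.

**Finite widths.** Approximate $\rho$ weakly by finitely supported measures of the same mass. Then $G_\rho$ converges locally uniformly, and (6) bounds the maximizers in (3). Thus $F_\rho$ converges pointwise, and $\mathcal F$ converges by dominated convergence. ∎

### A.3 Bernoulli latents

**Lemma 8.** *Fix bounds on $|x|$ and $\sum_i\pi_i$, and let $\delta=\max_i\pi_i$ be sufficiently small. Then (1) has a unique minimizer, which is smooth in the parameters. Uniformly over widths and atoms,*

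$$r_i=\pi_ik(\phi_i,y)(1+O(\delta)),\qquad y=y_\rho+O(\delta),\qquad F^{\rm B}=F_\rho+O(\delta).$$

*Proof.* Comparison with $r=0$ bounds $|y|$ and each $\mathrm{kl}(r_i\|\pi_i)$ at any minimizer. Since $\mathrm{kl}(r\|\pi)\ge r\log(1/\pi)-\log2$, we have $r_i\le1/4$ for small $\delta$. Minimizers are interior, and stationarity reads

$$\frac{r_i}{1-r_i}=\frac{\pi_i}{1-\pi_i}\,k(\phi_i,y)\,e^{|\phi_i|^2r_i}.$$

Hence $r_i\le C\pi_ie^{-|\phi_i|^2/8}$, so $(1+|\phi_i|^2)r_i\le C\pi_i$. Substituting back gives the first estimate. It implies $\nabla G_\rho(y)=x+O(\delta)$, which gives the second.

The minimizer of (2) also satisfies $(1+|\phi_i|^2)r_i\le C\pi_i$. At such codes, the two objectives differ by $O(\sum_i\pi_i^2)=O(\delta)$. This gives the third estimate.

Finally, all minimizers of (1) lie in the box $(1+|\phi_i|^2)r_i<1$. The Hessian is positive definite there, which gives uniqueness and smoothness. ∎

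*Proof of Proposition 2.* Part (a) follows from Lemma 8 and dominated convergence.

For (b), put $s=1-c^2/4$ and $y=\sqrt s\,y^*$. Fix a latent, and let $\bar r=\mathbb Er$ and $I=\mathbb E\,\mathrm{kl}(r\|\bar r)\le\mathbb E\,\mathrm{kl}(r\|\pi)$. The Gibbs variational inequality gives

$$\mathbb E[r\,\theta\cdot y]\le\mathbb E[r\log(r/\bar r)]+\bar r s|\theta|^2/2 .$$

Apply it to $r$ with $\theta=(1-\bar r)\phi/s$, and to $1-r$ with $\theta=-\bar r\phi/s$. Adding the two bounds and using $\mathbb Ey=0$,

$$\mathbb E[r\,\phi\cdot y]\le sI+\tfrac12|\phi|^2\bar r(1-\bar r)\le I+\tfrac12|\phi|^2\,\mathbb E[r(1-r)].$$

The last step uses Pinsker's inequality in the form $\operatorname{Var}r\le I/2$. Now sum over latents and use $\frac12|x-\Phi r|^2\ge y\cdot(x-\Phi r)-\frac12|y|^2$. This gives $\mathbb EF^{\rm B}\ge J(\sqrt s\,y^*)\ge\sqrt s\,\Psi$. ∎

## Appendix B: The limiting dictionary

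### B.1 Uniqueness and separation

*Proof of Theorem 3.* Let $(\rho_n)$ be a minimizing sequence, with associated functions $F_n$, $G_n$ and $y_n$.

**The residual map.** The functions $\sqrt{2F_n}$ are 1-Lipschitz and bounded in $L^2$, so they are locally uniformly bounded. By (6),

$$(1+2F_n)^{-1}I\preceq\nabla^2F_n\preceq I .\tag{8}$$

By (4), $y_n(x)\to y^*$ in $L^2$. Equicontinuity and full support then give locally uniform convergence of $y_n$ to a continuous map $T$ with $y^*=T(x)$. This map does not depend on the sequence. It is injective by (8), so invariance of domain makes it a homeomorphism onto an open set $U$.

For $\xi$ in a compact set, put $\xi_n=\nabla G_n(T\xi)$. By (8), there is $\kappa>0$ such that

$$\kappa\min(1,|\xi_n-\xi|)\le|y_n(\xi_n)-y_n(\xi)|=|T\xi-y_n(\xi)| .$$

Thus $\nabla G_n\to T^{-1}$ locally uniformly on $U$.

**Part (a).** Let $\nu_n=|\phi|^2\rho_n$ and

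$$L_n(y)=\int k(\phi,y)\,d\nu_n=\Delta G_n(y)-d .$$

By (6), $L_n(y)\le2F_n(\nabla G_n(y))$, so the $L_n$ are locally uniformly bounded on $U$. Hence $(\nu_n)$ is vaguely precompact. Let $\nu$ be the limit along a subsequence.

For $y\in U$, the bounds at the points $y\pm\varepsilon e_j$ control $\int e^{\varepsilon|\phi|/\sqrt d}\,k(\phi,y)\,d\nu_n$. Therefore $L_n(y)\to L(y):=\int k(\phi,y)\,d\nu$. As distributions on $U$,

$$L=\operatorname{div}T^{-1}-d .\tag{9}$$

The function $L$ is the Laplace transform of $e^{-|\phi|^2/2}\nu$, and a Laplace transform on an open set determines its measure. Thus $\nu$ is determined by $T$, and the whole sequence converges. Set $\rho^*=|\phi|^{-2}\nu$ away from the origin.

**Part (b).** Choose a minimizing sequence $\rho_{l,n}$ in $V_l$ for each component, with limiting residual $y^{(l)}$. Each $y^{(l)}$ is a function of its own component. They are therefore independent, and $\sum_ly^{(l)}\in\mathcal S_1$. For the measure $\sum_l\rho_{l,n}$, problem (3) separates across the subspaces, so

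$$\mathcal F\Big(\sum_l\rho_{l,n}\Big)\to J\Big(\sum_ly^{(l)}\Big)\le\Psi .$$

This is a minimizing sequence, and (a) identifies its limit with $\rho^*$.

**Part (c).** The stated inequality says that $\tilde x=(x-\mathbb Ex)/\sigma$ lies in $\mathcal S_1$. Suppose it does. Since $\sigma\ge1$, $\tilde x$ is the projection of $x$ onto the larger set of centered variables with variance at most one. So $y^*=\tilde x$, and $L$ is constant by (9). Then $\int\phi^2k\,d\nu=L''=0$, and $\rho^*=0$.

Conversely, suppose $\nu=q\delta_0$. By (9) and centering, $y^*=(x-\mathbb Ex)/(1+q)$. It suffices to show that $\operatorname{Var}y^*=1$. If $q=0$, this follows from $1\le\sigma^2=\operatorname{Var}y^*\le1$. If $q>0$, use (4) to get

$$\int\frac{1-H^*(\phi)}{\phi^2}\,d\nu_n\to0 .$$

The integrand is nonnegative and extends continuously to zero with value $(1-\operatorname{Var}y^*)/2$. That value must vanish. ∎

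### B.2 Rare inputs

*Proof of Theorem 4.* Let $y_j$ be the value of $y^*$ on $x_j$. Completing the square gives

$$H^*(\phi)=\sum_{j=0}^nh_je^{-|\phi-y_j|^2/(2\beta)},\qquad h_j=p_je^{|y_j|^2/(2\beta)} .\tag{10}$$

Since $H^*\le1$, we have $h_j\le1$, and so $|y_j|^2\le\ell_j+o(1)$. Centering makes $y_0$ exponentially small in $1/\beta$.

**Existence.** Fix $0<\varepsilon<\frac12\min_{j\ge1}\sqrt{\ell_j}$ and $R>2\max_j\sqrt{\ell_j}$. For centered $y$ and $|\phi|\le\varepsilon$, the inequality $e^s\le1+s+s^2e^{|s|}$ gives

$$\log H_y(\phi)\le|\phi|^2\Big(-\frac1{2\beta}+\frac1{\beta^2}\,\mathbb E\big[|y|^2e^{\varepsilon|y|/\beta}\big]\Big).$$

At $y^*$, the expectation is exponentially small. Hence, for small $\beta$ and all centered $y$ near $y^*$, we have $H_y(\phi)<1$ when $0<|\phi|\le\varepsilon$. The same holds when $|\phi|\ge R$, since then $k<1$.

By convexity, $y^*$ therefore maximizes $J$ over centered $y$ subject only to $H_y\le1$ on the shell $\varepsilon\le|\phi|\le R$. This finite-dimensional convex program has a compact family of constraints and the strictly feasible point $y=0$. Lagrange multipliers give a vector $b$ and a finite measure $\rho$ on $\{H^*=1\}$ such that

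$$x_j-b-y_j=\int\phi\,k(\phi,y_j)\,d\rho\qquad(0\le j\le n).\tag{11}$$

So $(\rho,b)$ has residual $y^*$ and free energy $J(y^*)=\Psi$. Conversely, by (4), every minimizer satisfies (11) and is carried by $\{H^*=1\}$. Apart from the origin, this set lies in the shell.

**Compactness.** Taking $y=0$ in (3) gives

$$\beta\big(1-e^{-\varepsilon^2/(2\beta)}\big)|\rho|\le\Psi\le\tfrac12\mathbb E|x|^2,$$

so $|\rho|\to0$. Since $k(\phi,y_0)\le1/p_0$, equation (11) with $j=0$ gives $b\to0$. By (6), the masses $|r_j|$ are bounded. Pass to a subsequence along which $y_j\to\bar v_j$ and $r_j\to\bar r_j$. Then

$$|\bar v_j|^2\le\ell_j,\qquad x_j-\bar v_j=\int\phi\,d\bar r_j .\tag{12}$$

**Active atoms.** By (10), every point with $H^*=1$ is within $O(\sqrt\beta)$ of some $y_i$. So each $\bar r_j$ is carried by the nonzero points among the $\bar v_i$.

Let $a$ receive positive mass from some $\bar r_j$. Write $\rho^a$ and $r_i^a$ for the masses of $\rho$ and $r_i$ in a small fixed neighborhood of $a$. For every $i$,

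$$r_i^a=\rho^a\exp\frac{2a\cdot\bar v_i-|a|^2+o(1)}{2\beta}.\tag{13}$$

Because $H^*=1$ on the support, $\rho^a=\sum_ip_ir_i^a$. Along a further subsequence, some fixed $i$ has $p_ir_i^a\ge\rho^a/(n+1)$. By (13), this implies $|\bar v_i|^2-|a-\bar v_i|^2\ge\ell_i$. With (12), we conclude:

(i) $a=\bar v_i$ for some $i$ with $|\bar v_i|^2=\ell_i$.

For this $i$, we also have $\rho^a\le Cp_i=e^{(-|a|^2+o(1))/(2\beta)}$. Then (13) gives:

(ii) If $\bar r_j(\{a\})>0$, then $a\cdot\bar v_j\ge|a|^2$.

Finally, if $a=\bar v_i$ and $\bar r_i(\{a\})>0$, then every ratio $r_j^a/r_i^a$ is bounded. By (13):

(iii) If $\bar r_i(\{\bar v_i\})>0$, then $\bar v_i\cdot\bar v_j\le|\bar v_i|^2$ for all $j$.

**Induction on surprise.** We prove three claims together: $\bar v_j=v_j$; $|v_j|^2=\ell_j$ exactly when $j$ is new; and $\bar r_j(\{v_j\})>0$ in that case. Assume them for all smaller surprises.

By (iii), $\bar v_j\in C_j$. Suppose $\bar r_j(\{a\})>0$. By (ii), $|a|\le|\bar v_j|\le\sqrt{\ell_j}$, which leaves two cases.

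- If $|a|^2=\ell_j$, then $a=\bar v_j$. This is the outward normal of the active ball constraint.
- If $|a|^2<\ell_j$, then (i) and the induction hypothesis give $a=v_i$ for a new $i$ with $\ell_i<\ell_j$. By (ii) and (iii), the constraint $v\cdot v_i\le\ell_i$ is active at $\bar v_j$.

In both cases $a\cdot\bar v_j=|a|^2$. Equation (12) now writes $x_j-\bar v_j$ as a nonnegative combination of active normals, so $\bar v_j=v_j$.

If $j$ is not new, then $v_j=u_j$ lies strictly inside the ball. If $j$ is new, the first case must occur for some $a$, since otherwise $v_j=u_j$ would lie outside the ball. This completes the induction. The argument applies to every subsequence, which proves the theorem. ∎

### B.3 Absorption and merging

*Proof of Corollary 5.* Let $0=i_0,i_1,\dots,i_q=j$ be the corners of the majorant, including its endpoints. Its slopes satisfy $g_1>\dots>g_q>g_{q+1}:=1$. Define

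$$\tilde v_j=\sum_{s=1}^q\frac{x_{i_s}-x_{i_{s-1}}}{\sqrt{g_s}} .$$

The majorant for a corner $i_s$ is the restriction of the one for $j$. So $\tilde v_{i_s}$ is the $s$th partial sum, and

$$\tilde v_j\cdot\tilde v_{i_s}=\ell_{i_s},\qquad x_j-\tilde v_j=\sum_{s=1}^q\big(\sqrt{g_s}-\sqrt{g_{s+1}}\big)\,\tilde v_{i_s}.\tag{14}$$

For a node $o$ on the path, let $\Pi_o$ project onto the span of the increments leading to $o$. The point $(\ell_o,|x_o|^2)$ lies on or below the majorant, so $|\Pi_o\tilde v_j|^2\le\ell_o$. If $o$ is the last common ancestor of $i$ and $j$, then

$$\tilde v_i\cdot\tilde v_j=\Pi_o\tilde v_i\cdot\Pi_o\tilde v_j\le\ell_o\le\ell_i .$$

Now induct on surprise. The last inequality shows that $\tilde v_j$ is feasible, and (14) is the optimality condition for $v_j=\tilde v_j$.

The vector $x_j-v_j$ has a nonzero component along $a_j$, while no earlier atom does. Hence $u_j\ne v_j$, so $u_j$ lies strictly outside the ball and $j$ is new. The atoms are triangular in the basis $(a_j)$, and thus linearly independent. By Theorem 4, the limiting code is the one in (14). ∎

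*Proof of Corollary 6.* Since $A>\sqrt\ell$, both single inputs are new, with $v_i=\sqrt\ell\,a_i$. Since $A(1+\gamma)>\sqrt\ell$, the joint input has

$$u_3=\frac{\sqrt\ell}{1+\gamma}(a_1+a_2),\qquad |u_3|^2=\frac{2\ell}{1+\gamma}.$$

If $|u_3|^2<\ell'$, it is not new. If $|u_3|^2>\ell'$, it is new, and $v_3$ is its radial projection onto the ball. In that case $a_i\cdot v_3=\sqrt{\ell'(1+\gamma)/2}<\sqrt\ell$, so Theorem 4 excludes $v_1$ and $v_2$ from its code. ∎

## Appendix C: Learning dynamics

*Proof of Theorem 7.* Let the training set have $N$ points, and work with measures of mass $m$. Write

$$H=H_{y_\rho},\qquad \bar H=\frac1m\int H\,d\rho,\qquad D(\rho)=\int\big(|\nabla H|^2+(H-\bar H)^2\big)\,d\rho .$$

Residuals are uniformly bounded by (6). Strong convexity gives $|y_\rho-y_{\rho'}|\le C\|\rho-\rho'\|_{\rm BL}$ in the bounded-Lipschitz norm. Hence $\mathcal F$, $D$, and $H$ with its derivatives are bounded and Lipschitz in $\rho$. By (3), the first variation of $\mathcal F$ is $1-H$.

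**The wide limit.** Let $\delta=\max_i\pi_i$. By Lemma 8, column $i$ of $\mathbb E[xr^\top]-\Phi\mathbf E$ is

$$\mathbb E[yr_i-\phi_ir_i(1-r_i)]=\pi_i\big(\nabla H(\phi_i)+O(\delta)\big).$$

Inverting $\mathbf E_p$ by the Sherman–Morrison formula turns (5) into

$$\dot\phi_i=V(\phi_i)+O(\delta),\qquad \tfrac{d}{dt}\log\pi_i=\eta_0\big(H(\phi_i)-\bar H\big)+O(\delta),$$

where $V=\eta_\Phi\big(\nabla H-\frac1{1+m}\int\nabla H\,d\rho\big)$. These rates are bounded, so $\delta=O(1/K)$ on bounded time intervals.

Let $\rho_0$ be $m$ times the initialization law. Picard iteration gives a unique global solution of

$$\dot X_t=V_t(X_t),\qquad \dot w_t=\eta_0\big(H_t(X_t)-\bar H_t\big),\qquad \rho_t=(X_t)_\#(e^{w_t}\rho_0),$$

with $X_0=\mathrm{id}$ and $w_0=0$. Each $X_t$ is a homeomorphism, so $\rho_t$ has full support.

Let $\rho_t^K$ be the particle measure. Let $e(t)$ be the largest discrepancy, in position or accumulated log-weight, between a particle and the characteristic with the same starting point. On bounded intervals,

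$$\|\rho_t^K-\rho_t\|_{\rm BL}\le C\big(e+\|\rho_0^K-\rho_0\|_{\rm BL}\big),\qquad \dot e\le C\big(e+\|\rho_t^K-\rho_t\|_{\rm BL}+\delta\big).$$

Grönwall's inequality and the law of large numbers prove the first claim.

**Dissipation.** By Cauchy–Schwarz, with $\kappa=\min(\eta_\Phi/(1+m),\eta_0)$,

$$\tfrac d{dt}\mathcal F(\rho_t)\le-\kappa D(\rho_t),\qquad \|\rho_t-\rho_s\|_{\rm BL}\le C\int_s^t\sqrt{D(\rho_\tau)}\,d\tau.\tag{15}$$

Thus $\mathcal F(\rho_t)$ decreases to a limit $f$. Also, (3) gives $|x-y_\rho|^2\le C\int k\,d\rho$, so

$$0<\tfrac12\mathbb E|x|^2+m-\mathcal F(\rho)=\tfrac12\mathbb E|x-y_\rho|^2+m\bar H\le C\bar H .$$

Hence $\bar H_t\ge\mu>0$ for all $t$. Choose a ball $B$ about the origin such that $H\le\mu/2$ outside $B$ for every $\rho$.

**A gradient inequality.** First let $\rho$ be supported in $B$. By Carathéodory's theorem, some measure of mass $m$ with $n=Nd+3$ atoms in $B$ has the same integrals of the functions

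$$\phi\,k(\phi,y_\rho(x))\ \ \text{for each training point }x,\qquad H,\qquad|\nabla H|^2+H^2 .$$

By (3), it has the same residuals, and therefore the same $H$, $\mathcal F$ and $D$.

Write it as $\sum_{i\le n}s_i^2\delta_{\phi_i}$, with $s$ on the sphere of radius $\sqrt m$. By the implicit function theorem, $\mathcal F$ is real-analytic in $(s,\phi)$. Its gradient has components $-2s_i(H(\phi_i)-\bar H)$ and $-s_i^2\nabla H(\phi_i)$, so its norm is at most $C\sqrt D$.

Łojasiewicz's (1965) inequality states that an analytic function $g$ satisfies $|g-g(p)|^\theta\le C|\nabla g|$ near any point $p$, for some $\theta\in[\frac12,1)$. Covering the compact level set $\{\mathcal F=f\}$ by finitely many such neighborhoods gives

$$|\mathcal F(\rho)-f|^\theta\le C\sqrt{D(\rho)}\tag{16}$$

whenever $\mathcal F(\rho)$ is close to $f$.

Now consider $\rho_t$. Its mass outside $B$ is at most $4D/\mu^2$. Moving this mass to the origin changes $\mathcal F$ and $D$ by $O(D)$. Since $\theta\ge\frac12$, inequality (16) extends to $\rho_t$ when $t$ is large and $D$ is small. When $D$ is bounded below, it holds after enlarging $C$.

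**Convergence.** If $\mathcal F(\rho_t)$ reaches $f$, the measure is constant from then on. Otherwise, (15) and (16) give $\sqrt D\le-C\frac d{dt}(\mathcal F-f)^{1-\theta}$ for large $t$. So $\int_0^\infty\sqrt D\,dt<\infty$, and $\rho_t$ converges to some $\rho_\infty$ with $D(\rho_\infty)=0$.

**Optimality.** We use the escape argument of Chizat and Bach (2018). Suppose $\sup H_\infty>\bar H_\infty$. By Sard's theorem, there is a regular value $h$ strictly between them. The set $Q=\{H_\infty\ge h\}$ is compact and has nonempty interior.

Since $D(\rho_\infty)=0$, we have $V_t\to\eta_\Phi\nabla H_\infty$ uniformly. For large $t$, the velocity therefore points into $Q$ along its boundary, and $H_t-\bar H_t$ has a positive lower bound on $Q$. Full support gives $\rho_t(Q)>0$, so this mass grows exponentially. That contradicts $|\rho_t|=m$.

Hence $H_\infty\le\bar H_\infty$ everywhere. By convexity, every $\rho'$ of mass $m$ satisfies

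$$\mathcal F(\rho')-\mathcal F(\rho_\infty)\ge\int(\bar H_\infty-H_\infty)\,d\rho'\ge0 .$$

Mass at the origin does not affect $\mathcal F$, so these minima decrease to $\Psi$ as $m\to\infty$. Lemma 8 and inequality (4) now give the limit of the residual. ∎
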